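# Reasoning About Bounds with Hidden Propositions Is as Hard as Set Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen, Larsen, Mardare and Pedersen introduced a bisimulation for weighted transition systems that compares only bounds on weights, together with a decidable modal logic. We ask what happens when atomic propositions can be hidden up to this bisimulation. For ordinary bisimulation, hiding adds no expressive power. We show that here, over arbitrary systems, it makes the logic exactly as hard as first-order set theory. Every sentence of set theory translates into a formula of modal depth one whose validity is equivalent to the sentence, and so is its truth in a fixed system with one state and two loops. Three weights suffice for this, whereas over two fixed rational weights hiding can be eliminated. We also show that satisfiability is decidable when hiding occurs only positively. Finally, the original logic lacks Craig interpolation, and the existence of an interpolant is coNEXPTIME-complete.

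## 1. Introduction

In a weighted transition system (WTS), each step carries a cost such as time or energy. These costs are seldom known exactly. Hansen, Larsen, Mardare and Pedersen [HLMP18] therefore proposed to keep only the lower and upper bound on the cost of reaching each class of equivalent states. Their modal logic for these bounds has a complete axiomatization and the finite model property, and is decidable.

Specifications often use auxiliary propositions that are not meant to be observed. The standard way to hide a proposition $p$ is the *bisimulation quantifier*: $\exists p.\varphi$ holds in a state if $\varphi$ holds in some state that is bisimilar to it when $p$ is ignored. In basic modal logic, this quantifier can always be eliminated. In this paper we ask what it costs to hide a proposition in the logic of bounds.

The answer depends on a particular feature of bounds. Suppose that a state reaches $u$ with weight 1 and $v$ with weight 3, and has no other transitions. A transition of weight 2 can be added without changing its behavior exactly when $u$ and $v$ are bisimilar, and a hidden proposition can point to that transition. Hiding thus lets a formula of modal depth one compare the entire futures of two states.

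Our main result is that this test leads to the full strength of set theory (Theorem 4.9). With hiding, both validity and model checking of a fixed one-state system are intertranslatable with first-order truth in the universe of sets. Hence the extended logic has no effective complete axiomatization, and its validities cannot even be defined by a formula of set theory. If only finite systems are admitted, model checking that system is still at least as hard as true arithmetic.

Our second group of results shows what remains possible. Satisfiability is decidable if hiding is used only positively (Theorem 5.2). Also, although private propositions cannot always be removed from a valid implication, one can decide whether they can, and this problem is coNEXPTIME-complete (Theorem 5.5).

### Related Work.

Bisimulation quantifiers can be eliminated in basic modal logic [Ghi95, Vis96] and in the $\mu$-calculus [DH00], but not in S4 [GZ95]. The closest work to our main result is that of French [Fre05, Fre06], who studied them over restricted classes of frames and showed that they can make a decidable logic undecidable. Quantifiers over the subsets of a fixed frame give modal logic the complexity of second-order logic [Fin70, KT96]. Second-order validity is definable in set theory, so our lower bound is strictly higher. We know of no earlier logic with bisimulation quantifiers shown to have this strength.

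Our proof passes through a fragment of Väänänen's sort logic [Vää14], whose connection with set theory is known. Hamkins and Wołoszyn [HW24] obtain set-theoretic strength from first-order logic with modalities that range over extensions of a graph. The coding of sets by well-founded graphs is classical. The new step here is the interpretation of sort logic in a propositional logic of bounds.

Seifan, Schröder and Pattinson [SSP17] relate interpolation for monoid-weighted systems to a refinement property of the monoid. Intervals under convex hull lack this property, so the failure of interpolation fits their analysis. Interpolant existence is coNEXPTIME-complete for several other modal logics [AJM+23, JK25]. From that work we take the method of searching for bisimilar models, and the idea of forcing exponentially many states to be bisimilar.

## 2. Model

We recall the models of [HLMP18] and relativize their bisimilarity to a set of hidden propositions. Fix a countably infinite set $\mathcal{AP}$ of atomic propositions, also called *letters*.

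**Definition 2.1.** A *WTS* consists of a non-empty set $S$ of states, a relation ${\to}\subseteq S\times\mathbb R_{\ge0}\times S$, and a labeling $\ell:S\to2^{\mathcal{AP}}$. The *image set* from $s$ to $T$ is
$$\theta(s)(T)=\{r\mid s\xrightarrow{r}u\text{ for some }u\in T\}.$$
Its *bounds* $\theta^-(s)(T)$ and $\theta^+(s)(T)$ are its infimum and supremum. They are $-\infty$ and $\infty$ if it is empty.

A *state* will always come with the WTS it belongs to. States of different systems are compared in the disjoint union.

**Definition 2.2.** A *generalized weighted bisimulation* is an equivalence relation in which related states have equal labels and equal bounds on every equivalence class. We write $s\sim t$ if some such relation contains $(s,t)$. For a finite set $P$ of letters, $s\sim_Pt$ means that $s\sim t$ after $P$ has been deleted from all labels.

The equivalence classes of $\sim_P$ are called *$P$-classes*. They are proper classes, and we use Scott's trick when we collect them into sets.

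A *ray* is a set $J$ of the form $[0,r)$, $(r,\infty)$ or $[0,\infty)$. We write $s\xrightarrow{J}u$ if $s\xrightarrow{r}u$ for some $r\in J$.

**Lemma 2.3.** The relation $\sim_P$ is ordinary Kripke bisimilarity for the relations $\xrightarrow{J}$ and the letters outside $P$. It is thus an equivalence relation that grows with $P$. Moreover, $s\sim_Pt$ if and only if $s$ and $t$ agree on the letters outside $P$ and have the same bounds on every $P$-class.

*Proof.* Two image sets have the same bounds exactly when they meet the same rays. So an equivalence relation is a generalized weighted bisimulation exactly when it is a Kripke bisimulation. Kripke bisimilarity is itself an equivalence relation, which gives the first claim. The last claim is its usual fixed-point property. ∎

We will use two simple constructions. A *copy* of $s$ is a new state with the label and outgoing transitions of $s$, and no incoming transitions. It is bisimilar to $s$. To *mark $C$ with $p$* is to relabel a system so that $p$ holds exactly at its states in $C$. If $p\in P$, marking leaves every state in its $P$-class.

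**Example 2.4.** Let $u,u_p,u_q$ have no outgoing transitions and have labels $\emptyset,\{p\},\{q\}$. Let $s$ and $t$ be unlabeled, with transitions
$$s\xrightarrow{1}u,\quad s\xrightarrow{2}u_p,\quad s\xrightarrow{3}u,\qquad t\xrightarrow{1}u_q,\quad t\xrightarrow{3}u.$$
Then $s\sim_{\{p,q\}}t$. This is a labeled variant of [HLMP18, Example 2.10].

We denote by $\Omega$ the unlabeled state whose only transitions are $\Omega\xrightarrow{1}\Omega$ and $\Omega\xrightarrow{3}\Omega$.

## 3. Logic

We now add hiding to the logic of bounds.

**Definition 3.1.** The formulae of $\mathcal L^\exists$ are
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid L_r\varphi\mid M_r\varphi\mid\exists P.\varphi,$$
where $r\in\mathbb Q_{\ge0}$ and $P\subseteq\mathcal{AP}$ is finite. Letters and Boolean connectives have their usual meaning, and
$$
\begin{array}{lll}
s\models L_r\varphi&\text{iff}&\theta^-(s)([\![\varphi]\!])\ge r,\\
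s\models M_r\varphi&\text{iff}&\theta^+(s)([\![\varphi]\!])\le r,\\
s\models\exists P.\varphi&\text{iff}&t\models\varphi\text{ for some state }t\sim_Ps\text{ of some WTS.}
\end{array}
$$
Here $[\![\varphi]\!]$ consists of the states satisfying $\varphi$. The quantifier-free formulae form the logic $\mathcal L$ of [HLMP18].

We work in ZFC. The last clause ranges over all systems, so the definition is a schema: for each $\varphi$, it produces a formula "$s\models\varphi$" of set theory. Statements about arbitrary formulae of $\mathcal L^\exists$ are read in the same way.

We write $\forall P.\varphi$ for $\neg\exists P.\neg\varphi$ and omit braces around single letters. We also put $E_r\varphi=L_r\varphi\land M_r\varphi$ and
$$\Diamond\varphi=\Diamond_{[0,\infty)}\varphi=L_0\varphi,\qquad\Diamond_{[0,r)}\varphi=\Diamond\varphi\land\neg L_r\varphi,\qquad\Diamond_{(r,\infty)}\varphi=\Diamond\varphi\land\neg M_r\varphi.$$
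Then $\Diamond_J$ is the diamond of $\xrightarrow{J}$, and $\Box_J$ denotes its dual. Conversely, $L_r\varphi$ and $M_r\varphi$ are Boolean combinations of such diamonds.

By Lemma 2.3 and induction on formulae, every formula of $\mathcal L^\exists$ is invariant under $\sim$. Likewise, every formula of $\mathcal L$ without letters from $P$ is invariant under $\sim_P$.

Hiding several letters at once is only a convenience, because
$$\exists\{p_1,\dots,p_k\}.\varphi\quad\text{is equivalent to}\quad\exists p_1.\cdots\exists p_k.\exists p_k.\cdots\exists p_1.\varphi.$$
From left to right, delete the letters one at a time from the given system, and then restore them one at a time in the witness. The converse follows by transitivity.

With two weights, hiding adds nothing.

**Proposition 3.2.** If all systems are restricted to two fixed rational weights $r<r'$, then every formula of $\mathcal L^\exists$ is equivalent to one of $\mathcal L$.

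*Proof.* The rays $[0,r')$ and $(r,\infty)$ isolate the two weights. So $\mathcal L$ is basic modal logic with two relations, and $\sim_P$ is its ordinary bisimilarity. Basic modal logic with several relations is closed under bisimulation quantifiers [Vis96, DH00]. ∎

The next lemma shows what an intermediate weight can detect.

**Lemma 3.3.** Let $h\in P$, and let $\alpha\in\mathcal L$ contain no letter of $P$. Then $s\models\exists P.E_2(h\land\alpha)$ if and only if $s$ has a successor satisfying $\alpha$ whose $P$-class $C$ has
$$\theta^-(s)(C)\le2\le\theta^+(s)(C).$$

*Proof.* A witness $t\sim_Ps$ has a transition of weight 2 to a state satisfying $\alpha$. By Lemma 2.3, the $P$-class of that state has the required properties.

Conversely, let $u\in C$ be such a successor. Delete $h$ from all labels. Add a copy $u'$ of $u$ and give it the letter $h$. Add a copy $t$ of $s$ and the transition $t\xrightarrow{2}u'$. No bound on a $P$-class has changed, so $t\sim_Ps$. Since only $u'$ carries $h$, we have $t\models E_2(h\land\alpha)$. ∎

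**Example 3.4.** If the only transitions of $s$ are $s\xrightarrow{1}u$ and $s\xrightarrow{3}v$, then $s\models\exists h.E_2h$ exactly when $u\sim_hv$.

## 4. Metatheory

In this section we interpret set theory in $\mathcal L^\exists$. We first build formulae that single out one class of successors. We then use such classes as the individuals of a second-order logic that can also quantify over new domains.

### 4.1. Naming a Class

Fix distinct letters $m,h,w$. Throughout this subsection, $P$ is a finite set containing them, $c>2$ is rational, and $\alpha,\beta$ are propositional formulae without $m$ and $h$.

We want to test whether some $\alpha$-successor and some $\beta$-successor lie in the same $P$-class. The difficulty is that hiding $P$ may also hide $\alpha$ and $\beta$. We therefore first record the distinction in the weights of the transitions to states labeled $m$:
$$
\begin{aligned}
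\mathrm{Meet}^c_P(\alpha,\beta)=\exists\{m,h\}.\big(&M_{1.5}(m\land\neg h)\land L_c(m\land h)\\
&\land\Box(m\land\neg h\to\alpha)\land\Box(m\land h\to\beta)\\
&\land\exists(P\setminus\{m\}).E_2(h\land m)\big).
\end{aligned}
$$

**Lemma 4.1.**

1. Suppose $s\xrightarrow{r}u\models\alpha$ and $s\xrightarrow{r'}v\models\beta$, where $r\le1.5$, $r'\ge c$ and $u\sim_Pv$. Then $s\models\mathrm{Meet}^c_P(\alpha,\beta)$.
2. Suppose $s\models\mathrm{Meet}^c_P(\alpha,\beta)$ and $0\le c'<c$. Then $s$ has successors $u\models\alpha$ and $v\models\beta$ such that $u\sim_Pv$ and $v$ is reached with a weight above $c'$.

*Proof.* (1) Delete $m$ and $h$ from all labels, and add copies $t,u',v'$ of $s,u,v$. Give $m$ to $u'$, and give $m$ and $h$ to $v'$. Add the transitions $t\xrightarrow{r}u'$ and $t\xrightarrow{r'}v'$. Then $t\sim_{\{m,h\}}s$, and $t$ satisfies the first four conjuncts.

No state reachable from $u'$ or $v'$ in one or more steps carries $m$. On these states, $\sim_P$ and $\sim_{P\setminus\{m\}}$ therefore coincide. As $u'$ and $v'$ both carry $m$, Lemma 2.3 gives $u'\sim_{P\setminus\{m\}}v'$. The bounds of $t$ on their class enclose 2, so the last conjunct holds by Lemma 3.3.

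(2) Let $t\sim_{\{m,h\}}s$ be a witness. By Lemma 3.3, $t$ has transitions into a $(P\setminus\{m\})$-class $C$ of $m$-states, and their bounds enclose 2. Each of these transitions either has weight at most $1.5$ and leads to $\alpha$, or has weight at least $c$ and leads to $\beta$. Both kinds must therefore occur. Match one of each kind by a transition of $s$, using the ray $(c',\infty)$ for the second. ∎

Call $u$ a *low successor* of $s$ if $s\xrightarrow{r}u$ for some $r<1.5$, and write $\blacklozenge$ for $\Diamond_{[0,1.5)}$. We will read all information from low successors.

We say that $s$ is *$c$-wide for $P$* if $\theta^+(s)(C)\ge c$ for every $P$-class $C$ containing a low successor. This property is invariant under $\sim_P$. We say that $\alpha$ *names* $C$ at $s$ if $C$ contains a low successor and the low successors satisfying $\alpha$ are exactly those in $C$. Define
$$
\begin{aligned}
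\mathrm{Wide}^c_P&=\forall w.\big(\blacklozenge w\to\mathrm{Meet}^c_P(w,\top)\big),\\
\mathrm{Closed}_P(\alpha)&=\neg\mathrm{Meet}^{2.5}_P(\alpha,\neg\alpha)\land\neg\mathrm{Meet}^{2.5}_P(\neg\alpha,\alpha),\\
\mathrm{One}_P(\alpha)&=\mathrm{Closed}_P(\alpha)\land\blacklozenge\alpha\land\neg\exists w.\big(\mathrm{Closed}_P(w)\land\blacklozenge(\alpha\land w)\land\blacklozenge(\alpha\land\neg w)\big).
\end{aligned}
$$
We use several thresholds, $2.5<2.6<2.7$, because suprema need not be attained.

**Lemma 4.2.** If $s\models\mathrm{Wide}^c_P$, then $s$ is $c$-wide for $P$. If $s$ is $d$-wide for $P$ for some $d>c$, then $s\models\mathrm{Wide}^c_P$.

*Proof.* For the first claim, let $C$ contain a low successor and mark $C$ with $w$. Lemma 4.1(2) gives a transition into $C$ of weight above any given $c'<c$.

For the second, let $t\sim_ws$ have a low successor $u\models w$. Since $t$ is also $d$-wide, it has a transition of weight at least $c$ into the $P$-class of $u$. Now apply Lemma 4.1(1). ∎

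**Lemma 4.3.** Let $s$ be $2.6$-wide for $P$, and suppose that $w$ does not occur in $\alpha$.

1. If $s\models\mathrm{One}_P(\alpha)$, then $\alpha$ names a $P$-class at $s$.
2. If a $P$-class $C$ contains a low successor, and the successors satisfying $\alpha$ are exactly those in $C$, then $s\models\mathrm{One}_P(\alpha)$.

*Proof.* We begin with two observations about any state that is $2.6$-wide for $P$.

(a) If $\beta$ is constant on the successors in each $P$-class, then $\mathrm{Closed}_P(\beta)$ holds. This follows from Lemma 4.1(2).

(b) If $\mathrm{Closed}_P(\beta)$ holds, then $\beta$ is constant on the low successors in each $P$-class. Indeed, suppose two of them disagree. Their class contains a successor reached with weight at least $2.5$. It disagrees with one of the two, and Lemma 4.1(1) gives a contradiction.

For (1), by (b) and $\blacklozenge\alpha$, it suffices to show that $\alpha$ does not hold at low successors in two different classes. If it did, we could mark one of these classes with $w$. By (a), this would violate the last conjunct.

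For (2), the first conjunct holds by (a), and the second is immediate. Let $t\sim_ws$ satisfy $\mathrm{Closed}_P(w)$. Then $t$ is $2.6$-wide and all its $\alpha$-successors lie in $C$. By (b), the low ones agree on $w$. ∎

### 4.2. Quantifying over Sorts

We use the following fragment of sort logic. Its *symbols* are sorts, individual variables and relation variables. An individual variable has one sort, and a relation variable has one sort or a pair of distinct sorts. Formulae are built from $\top$ and well-sorted atoms $R(x)$ and $R(x,x')$ by Boolean connectives and quantifiers over symbols.

Relation variables range over all relations. For a sort $a$, the formula $\exists a\,\sigma$ says that $\sigma$ holds for some non-empty set as the domain of $a$. In a sentence, no symbol is bound twice, and each variable is bound within the scope of the quantifiers for its sorts. An *environment* $g$ for a subformula interprets exactly the symbols bound above it.

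We regard symbols as letters. Let $U$ be a finite set consisting of the symbols of the sentences under consideration and five further letters $m,h,w,y,z$. For a sort $a$, put $\bar a=U\setminus\{a\}$. The individuals of sort $a$ will be $\bar a$-classes, that is, behaviors in which $a$ is the only visible letter of $U$.

Call $s$ *uniform* if it has a low successor, all its low successors lie in one $U$-class, and it is $2.7$-wide for $U$. Call a uniform state *divergent* if an infinite path starts at one, and hence at each, of its low successors.

**Definition 4.4.** A uniform state $s$ *represents* $g$ if the following hold for all symbols interpreted by $g$.

- (Sorts) The state $s$ is $2.6$-wide for $\bar a$, and $g(a)$ is the set of $\bar a$-classes containing a low successor.
- (Independence) If $a\ne b$, $C\in g(a)$ and $D\in g(b)$, then $C\cap D$ contains a low successor.
- (Individuals) The letter $x$ names $g(x)$ at $s$.
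- (Relations) A tuple of classes belongs to $g(R)$ exactly when its intersection contains a low successor satisfying $R$.

By Lemma 2.3, representation is *stable* in the following sense. If $s$ represents $g$, no symbol of $P\subseteq U$ is interpreted by $g$, and $t\sim_Ps$, then $t$ represents $g$. If $s$ is divergent, so is $t$.

For a sort $a$ not interpreted by $g$, define
$$\mathrm{New}_a=\mathrm{Wide}^{2.6}_{\bar a}\land\bigwedge_b\forall\{y,z\}.\big(\mathrm{One}_{\bar a}(y)\land\mathrm{One}_{\bar b}(z)\to\blacklozenge(y\land z)\big),$$
where $b$ ranges over the sorts interpreted by $g$.

**Lemma 4.5.** Let $s$ represent $g$, and let $a$ be a sort not interpreted by $g$.

1. If $s\models\mathrm{New}_a$, then $s$ represents $g[a\mapsto A]$, where $A$ is the set of $\bar a$-classes containing a low successor.
2. If $s$ is divergent and $\kappa\ge1$ is a cardinal, then some $t\sim_as$ satisfies $\mathrm{New}_a$ and has low successors in exactly $\kappa$ many $\bar a$-classes.

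*Proof.* At a state that is $2.6$-wide for $\bar a$ and $\bar b$, the conjunct for $b$ is equivalent to Independence for $a$ and $b$. For one direction, mark $C$ with $y$ and $D$ with $z$, and use Lemma 4.3(2). For the other, note that wideness and Independence are invariant under $\sim_{\{y,z\}}$, and use Lemma 4.3(1). Together with Lemma 4.2, this proves (1).

For (2), we attach an ordinal counter to the system of $s$. The new states are the pairs $(u,\xi)$, where $u$ is an old state and $\xi\le\kappa$. The label of $(u,\xi)$ is that of $u$, except that $a$ holds exactly when $\xi=0$. The transitions are given by
$$(u,\xi)\xrightarrow{r}(v,\eta)\quad\text{iff}\quad u\xrightarrow{r}v\ \text{ and }\ (\eta<\xi\text{ or }\eta=\xi=0).$$
Every counter value has a next value, so $(u,\xi)\sim_au$. Put $t=(s,\kappa)$.

If $u\sim_Uv$, then $(u,\xi)\sim_{\bar a}(v,\xi)$, since these pairs form a Kripke bisimulation once $\bar a$ is deleted.

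We claim that if $(u,\xi)\sim_{\bar a}(v,\eta)$ and an infinite path starts at $v$, then $\eta\le\xi$. The proof is by induction on $\xi$. Suppose that $\eta>\xi$. The two states agree on $a$, so $\xi\ne0$. Choose a successor $v'$ of $v$ at which an infinite path starts. The step from $(v,\eta)$ to $(v',\xi)$ is matched by a step from $(u,\xi)$ to some $(u',\xi')$ with $\xi'<\xi$. This contradicts the induction hypothesis.

The low successors of $t$ are the pairs $(u,\xi)$ with $u$ a low successor of $s$ and $\xi<\kappa$. Since $s$ is uniform and divergent, they lie in pairwise distinct $\bar a$-classes $C_\xi$, one for each $\xi<\kappa$.

The class $C_\xi$ contains $(v,\xi)$ for every old state $v$ in the $U$-class of the low successors of $s$. Hence $t$ is $2.7$-wide for $\bar a$ and satisfies $\mathrm{Wide}^{2.6}_{\bar a}$. Finally, each $D\in g(b)$ contains a low successor $u$ of $s$, and then $(u,\xi)\in C_\xi\cap D$. So Independence holds, and $t\models\mathrm{New}_a$. ∎

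We can now define the translation $\sigma\mapsto\sigma^*$. It commutes with Boolean connectives, and for $x$ of sort $a$ we put
$$
\begin{aligned}
R(x)^*&=\blacklozenge(R\land x),&(\exists x\,\sigma)^*&=\exists x.(\mathrm{One}_{\bar a}(x)\land\sigma^*),\\
R(x,x')^*&=\blacklozenge(R\land x\land x'),&(\exists R\,\sigma)^*&=\exists R.\sigma^*,\\
&&(\exists a\,\sigma)^*&=\exists a.(\mathrm{New}_a\land\sigma^*).
\end{aligned}
$$

**Lemma 4.6 (Truth lemma).** Let $s$ represent an environment $g$ for $\sigma$. Suppose that $s$ is divergent or that $\sigma$ has no sort quantifier. Then $s\models\sigma^*$ if and only if $\sigma$ is true under $g$.

*Proof.* We use induction on $\sigma$. Atoms are covered by Definition 4.4, and the Boolean cases are immediate. In the quantifier cases, every witness still represents $g$ by stability.

*Individuals.* By Lemma 4.3(1), a witness for $(\exists x\,\sigma)^*$ represents $g[x\mapsto C]$ for some $C\in g(a)$. Conversely, given $C\in g(a)$, mark it with $x$. The resulting state represents $g[x\mapsto C]$ and satisfies $\mathrm{One}_{\bar a}(x)$ by Lemma 4.3(2).

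*Relations.* Every $t\sim_Rs$ represents $g[R\mapsto X]$ for some relation $X$. Conversely, given $X$, mark with $R$ the union of the intersections of its tuples. Each such intersection contains a low successor, by Sorts and Independence. So the resulting state represents $g[R\mapsto X]$.

*Sorts.* By Lemma 4.5(1), a witness for $(\exists a\,\sigma)^*$ represents $g[a\mapsto A]$ for some non-empty $A$. Conversely, no variable involving $a$ has been interpreted yet, so the truth of $\sigma$ under $g[a\mapsto A]$ depends only on $|A|$. Lemma 4.5(2) supplies a state for each cardinality. ∎

### 4.3. Set-Theoretic Truth

The step from sort logic to set theory is a standard coding, which we give for our fragment.

**Lemma 4.7.** From a sentence $\tau$ of first-order set theory, one can compute in polynomial time an equivalent sentence $\sigma_\tau$ of sort logic.

*Proof.* Eliminate equality by extensionality, replace atoms $v\in v$ by falsity, and rename bound variables apart.

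For each variable $v$, take sorts $a_v,b_v$, relation variables $F_v,G_v$ of sorts $(a_v,b_v)$, and an individual variable $o_v$ of sort $a_v$. Let $x\prec_vx'$ abbreviate $\exists x''(F_v(x,x'')\land G_v(x',x''))$. Well-foundedness of $\prec_v$ is expressed with one unary relation variable.

If $\prec_v$ is well-founded, these data *code* the set $k_v(o_v)$, where $k_v(x')=\{k_v(x)\mid x\prec_vx'\}$. Every set $e$ has a code: let both sorts be the transitive closure of $\{e\}$, let $F_v$ be membership, let $G_v$ be equality, and let $o_v=e$.

Translate $\exists v$ by existential quantifiers over these five symbols, restricted to well-founded $\prec_v$. Translate $v\in v'$ by the statement that some relation of sorts $(a_v,a_{v'})$ is a bisimulation for the steps to $\prec$-predecessors and relates $o_v$ to a predecessor of $o_{v'}$.

By well-founded induction, some such bisimulation relates $x$ to $x'$ exactly when $k_v(x)=k_{v'}(x')$. Correctness follows by induction on $\tau$. ∎

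This already settles model checking, since $\Omega$ is uniform and divergent. For validity we need a formula that enforces divergence. We obtain it from the fact that a terminating behavior has only boundedly many labelings up to bisimilarity.

Let $\lambda=\forall a\,\exists b\,\mu$, where $\mu$ says that no relation is a partial function from $a$ onto $b$. Equality is definable with a unary relation variable, so $\mu$ needs no sort quantifier. By Cantor's theorem, $\lambda$ is true. With the symbols of $\lambda$ included in $U$, put
$$\gamma=\mathrm{Wide}^{2.7}_U\land\mathrm{One}_U(\top)\land\forall U.\lambda^*.$$

**Lemma 4.8.** We have $\Omega\models\gamma$, and every state satisfying $\gamma$ is uniform and divergent.

*Proof.* The state $\Omega$ satisfies the first two conjuncts by Lemmas 4.2 and 4.3. Every $t\sim_U\Omega$ is uniform and divergent, so it satisfies $\lambda^*$ by Lemma 4.6.

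Now let $s\models\gamma$. By Lemmas 4.2 and 4.3, $s$ is uniform. Let $C$ be the $U$-class of its low successors, and suppose that $s$ is not divergent.

If no infinite path starts at $u$, then the $U$-class of $u$ contains only a set of $\sim$-classes. This follows by well-founded induction along the transitions. Indeed, the $\sim$-class of any $v\sim_Uu$ is determined by its label and by its bounds on the $\sim$-classes inside the $U$-classes of the successors of $u$.

We can therefore add to the system of $s$ a representative of every $\sim$-class in $C$, each with its own system. Take a copy $t$ of $s$ and give it transitions to every representative, with every weight in $\theta(s)(C)$. Then $t\sim_Us$, so $t\models\lambda^*$. Moreover, $t$ is $2.7$-wide for $\bar a$. Thus it satisfies $\mathrm{New}_a$ and represents $a\mapsto A$, where $A$ is the set of *all* $\bar a$-classes in $C$.

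Instantiating the outer quantifier of $\lambda^*$ with $t$ itself gives $t\models(\exists b\,\mu)^*$. By Lemma 4.5(1), a witness represents $(a\mapsto A,\,b\mapsto B)$ for some set $B$ of $\bar b$-classes in $C$. Since $\mu$ has no sort quantifier, Lemma 4.6 gives $|B|>|A|$. But exchanging the letters $a$ and $b$ maps the $\bar b$-classes in $C$ bijectively onto $A$, a contradiction. ∎

We have now assembled everything needed for the main result.

**Theorem 4.9.** There is a polynomial-time map from sentences $\tau$ of first-order set theory to formulae $\varphi_\tau\in\mathcal L^\exists$ of modal depth one such that, for each $\tau$, ZFC proves the following equivalent:

1. $\tau$;
2. $\varphi_\tau$ is valid;
3. $\Omega\models\varphi_\tau$.

Conversely, "$\varphi$ is valid" and "$\Omega\models\varphi$" are sentences of set theory computable from $\varphi$.

*Proof.* Choose $U$ to contain the symbols of both $\sigma_\tau$ and $\lambda$, and put $\varphi_\tau=\gamma\to\sigma_\tau^*$. Every modality in it is applied to a propositional formula.

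By Lemma 4.8, a state satisfying $\gamma$ is divergent and represents the empty environment. By Lemmas 4.6 and 4.7, it satisfies $\sigma^*_\tau$ exactly when $\tau$ holds. Since $\Omega\models\gamma$, the three statements are equivalent. The converse translation is Definition 3.1. ∎

For example, there is a formula that holds in $\Omega$ exactly when the generalized continuum hypothesis is true.

**Corollary 4.10.** No formula of set theory defines the validities of $\mathcal L^\exists$, or the formulae true in $\Omega$. In particular, $\mathcal L^\exists$ has no sound and complete effective axiomatization.

*Proof.* Given a candidate definition $\delta(n)$, the diagonal lemma yields a sentence $\tau$ that is provably equivalent to $\neg\delta(\ulcorner\varphi_\tau\urcorner)$. By Theorem 4.9, ZFC proves that $\delta$ is wrong about $\varphi_\tau$. ∎

The construction needs few weights, and part of it survives over finite systems. Each restriction below applies also to the systems over which $\exists P$ ranges.

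**Corollary 4.11.**

1. Theorem 4.9 remains true if all weights are required to lie in $\{1,2,3\}$.
2. Suppose that all systems are required to be finite, or that all states are required to have finitely many successors. Then $\Omega\models\varphi_\tau$ exactly when $\tau$ holds in the hereditarily finite sets. Hence true first-order arithmetic reduces to model checking $\Omega$.

*Proof.* (1) The only new weight that any of the constructions introduces is 2.

(2) Copying, marking, and the construction of Lemma 4.5 for finite $\kappa$ preserve either restriction, and every represented domain is now finite. So Lemma 4.6 holds with sorts ranging over finite non-empty sets. The sentence $\lambda$ remains true, so $\Omega\models\gamma$. The sets with finite codes in Lemma 4.7 are exactly the hereditarily finite ones, and these interpret arithmetic. ∎

## 5. Satisfiability

The formulae of Section 4 alternate hiding with negation. In this section we treat two problems in which hiding occurs only positively, and show that both are decidable. Systems are again unrestricted.

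### 5.1. The Existential Fragment

A formula is *existential* if it is built from formulae of $\mathcal L$ using $\land$, $\lor$, $\Diamond_J$, $\Box_J$ and $\exists P$. To decide such formulae, we need a finite approximation of states that preserves all the relations $\sim_P$ at once.

Fix a finite set $\Sigma$ of letters and a finite set $Q\subseteq\mathbb Q_{\ge0}$ containing 0. Put $W=Q\cup\{\max Q+1\}$. For a weight $r$, let $\lfloor r\rfloor$ be the largest element of $Q$ that is at most $r$. Let $\lceil r\rceil$ be the least element of $Q$ that is at least $r$, or $\max Q+1$ if there is none. A *$Q$-ray* is a ray whose finite endpoints lie in $Q$. For every $Q$-ray $J$,
$$r\in J\quad\text{iff}\quad\lfloor r\rfloor\in J\text{ or }\lceil r\rceil\in J.\tag{$*$}$$

Let $T_0=2^\Sigma\times\{\emptyset\}$ and $T_{k+1}=2^\Sigma\times2^{W\times T_k}$, so that $T_k\subseteq T_{k+1}$. Reading a pair as a label and a set of transitions makes each $T_k$ a finite WTS. Define $\pi_k(s)\in T_k$ by $\pi_0(s)=(\ell(s)\cap\Sigma,\emptyset)$ and
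$$\pi_{k+1}(s)=\big(\ell(s)\cap\Sigma,\ \{(\lfloor r\rfloor,\pi_k(u)),(\lceil r\rceil,\pi_k(u))\mid s\xrightarrow{r}u\}\big).$$

Write $s\equiv^k_Pt$ if $s$ and $t$ agree on all formulae of $\mathcal L$ with modal depth at most $k$, constants in $Q$ and letters in $\Sigma\setminus P$. Up to equivalence there are finitely many such formulae, so every union of $\equiv^k_P$-classes is defined by one of them.

**Lemma 5.1.** We have $s\equiv^k_\emptyset\pi_k(s)$. If $s\equiv^k_Pt$, then $\pi_k(s)\sim_P\pi_k(t)$.

*Proof.* The first claim follows from $(*)$ by induction on formulae. We prove the second by induction on $k$, the case $k=0$ being immediate.

Let $s\equiv^{k+1}_Pt$, and let $C$ be a $P$-class. By the induction hypothesis, the states $u$ with $\pi_k(u)\in C$ form a union of $\equiv^k_P$-classes. Let $\chi$ define this union. The states $s$ and $t$ agree on $\Diamond_J\chi$ for each $Q$-ray $J$. By $(*)$, the image sets from $\pi_{k+1}(s)$ and $\pi_{k+1}(t)$ to $C$ meet the same $Q$-rays.

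If these sets are non-empty, their minima lie in $Q$ and their maxima in $W$. Such minima and maxima are determined by the $Q$-rays that the sets meet. Now apply Lemma 2.3. ∎

**Theorem 5.2.** Every satisfiable existential formula has a finite model, and satisfiability of existential formulae is decidable.

*Proof.* Let $\varphi$ have modal depth $n$, letters in $\Sigma$ and constants in $Q$. Write $\models_n$ for evaluation in $T_n$ with all quantifiers restricted to states of $T_n$. This relation is decidable. Since quantifiers occur only positively, $e\models_n\varphi$ implies $e\models\varphi$.

Conversely, let $\psi$ be an existential formula over $\Sigma$ and $Q$ of modal depth at most $k\le n$. We show by induction on $\psi$ that $s\models\psi$ implies $\pi_k(s)\models_n\psi$. Formulae of $\mathcal L$ are covered by Lemma 5.1, the cases $\land$ and $\lor$ are immediate, and the modalities are covered by $(*)$. If $t\sim_Ps$ witnesses a quantifier, then $t\equiv^k_Ps$. So $\pi_k(t)\sim_P\pi_k(s)$ is a witness in $T_n$.

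Hence $\varphi$ is satisfiable exactly when $e\models_n\varphi$ for some $e\in T_n$. ∎

### 5.2. Interpolants

For $\varphi,\psi\in\mathcal L$, an *interpolant* is a formula $\chi\in\mathcal L$ in their common letters such that $\varphi\to\chi$ and $\chi\to\psi$ are valid. It may use any rational constants.

**Example 5.3.** The implication
$$E_2p\to\neg(M_1q\land L_3\neg q)$$
is valid, because $E_2p$ requires a transition of weight 2 and $M_1q\land L_3\neg q$ forbids one. In Example 2.4, $s$ satisfies the premise and $t$ refutes the conclusion. These states agree on all formulae of $\mathcal L$ without letters, so there is no interpolant.

Given $\varphi$ and $\psi$, let $\Sigma$ consist of their letters, and let $Q$ consist of their constants and 0. Let $n$ be the larger of their modal depths, and let $P$ consist of the letters occurring in only one of them.

**Lemma 5.4.** There is no interpolant if and only if there are states $s\models\varphi$ and $t\models\neg\psi$ with $s\sim_Pt$. In that case such states exist in $T_n$.

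*Proof.* Such states exclude an interpolant by invariance. Conversely, let $\chi$ define the union of the $\equiv^n_P$-classes containing a model of $\varphi$. If $\chi$ is not an interpolant, there are $s\models\varphi$ and $t\models\neg\psi$ with $s\equiv^n_Pt$. By Lemma 5.1, $\pi_n(s)$ and $\pi_n(t)$ are as required. ∎

**Theorem 5.5.** Deciding whether two formulae of $\mathcal L$ have an interpolant is coNEXPTIME-complete. The lower bound holds even for valid implications.

*Proof.* **Upper bound.** Let $N$ be the total length of $\varphi$ and $\psi$. Put $f(0,j)=j$ and $f(k+1,j)=j+2Nj\cdot f(k,2j+1)$.

We claim that any pairwise $\sim_P$-related $e_1,\dots,e_j\in T_k$ can be replaced by pairwise $\sim_P$-related states $e'_1,\dots,e'_j$ with two properties. They lie in a system over $\Sigma$ and $W$ with at most $f(k,j)$ states. Also, $e'_i$ agrees with $e_i$ on all subformulae of $\varphi$ and $\psi$ of modal depth at most $k$.

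For $k=0$ there is nothing to do. For $k+1$, consider each $e_i$ and each subformula $\chi$ of depth at most $k$ that holds at a successor of $e_i$. Select a lightest and a heaviest transition from $e_i$ to $[\![\chi]\!]$. This selects at most $2Nj$ transitions.

For each selected transition, with target in the $P$-class $C$, form a list of $2j+1$ transitions. It consists of the selected one and, for each of $e_1,\dots,e_j$, a lightest and a heaviest transition into $C$. Apply the induction hypothesis separately to the targets of each list. Give $e'_i$ the label of $e_i$ and the listed transitions of $e_i$, redirected to the replacements of their targets.

Every new transition comes from an old one, and the selected ones are kept. So the bounds on each $[\![\chi]\!]$ are unchanged. The new targets of a list lie in one $P$-class, and the list contributes the same least and greatest weight to every $e'_i$. By Lemma 2.3, the $e'_i$ are pairwise $\sim_P$-related. This proves the claim.

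Since $f(n,2)=2^{O(N^2)}$, the states in Lemma 5.4 can be guessed and checked in exponential time.

**Lower bound.** We use the following NEXPTIME-complete problem [vEB97]. The input is a finite set $D$ of tiles, a tile $d_0$, relations $H,V\subseteq D^2$, and a number $k\ge1$ in unary. The question is whether the $2^k\times2^k$ square can be tiled with $d_0$ at the origin, horizontal neighbors in $H$ and vertical neighbors in $V$.

Put $n=2k$. The common letters are the tiles and $p_1,\dots,p_n$. The private letters are $p_0$ and $q_1,\dots,q_n$. The tuples $\vec p=(p_1,\dots,p_n)$ and $\vec q=(q_1,\dots,q_n)$ each encode a cell. For $d\in D$, let $\mathrm{ok}_d$ be a propositional formula of polynomial size saying that exactly one tile $d'$ holds and that:

- if $\vec p=\vec q$, then $d'=d$;
- if $\vec p$ is the right neighbor of $\vec q$, then $(d,d')\in H$;
- if $\vec p$ is the upper neighbor of $\vec q$, then $(d,d')\in V$;
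- if $\vec p$ is the origin, then $d'=d_0$.

Let $\varphi_0$ be a tautology in the common letters, and let $\varphi_{i+1}=E_2(p_0\land\varphi_i)$. Let $\rho$ be
$$
\begin{aligned}
&\bigwedge_{0\le i<n}\Box^i(M_1q_{i+1}\land L_3\neg q_{i+1})\\
\land\ &\bigwedge_{1\le j\le i\le n}\Box^i\big((q_j\to\Box q_j)\land(\neg q_j\to\Box\neg q_j)\big)\\
\land\ &\Box^n\Big(\Diamond(\vec p=\vec q)\land\bigvee_{d\in D}\Box\,\mathrm{ok}_d\Big).
\end{aligned}
$$
As in Example 5.3, $\varphi_n\to\neg\rho$ is valid. We show that it has no interpolant exactly when a tiling exists.

Suppose there is a tiling. Let $G$ contain, for each cell, a state without transitions that is labeled with that cell, as $\vec p$, and with its tile.

For $\rho$, take a binary tree of depth $n$. A node at depth $i<n$ has a child with $q_{i+1}$ at weight 1 and a child without $q_{i+1}$ at weight 3, and both inherit $q_1,\dots,q_i$. Each leaf has transitions of weight 1 to its own copies of the states in $G$, which inherit $\vec q$.

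For $\varphi_n$, take two states on each level $0,\dots,n$, one with $p_0$ and one without. Each state on a level below $n$ reaches the next $p_0$-state with weight 2, and the other state of the next level with weights 1 and 3. The states on level $n$ reach all of $G$ with weight 1.

By downward induction, all states on the same level $i\le n$ of the two systems are $\sim_P$-related. By Lemma 5.4, there is no interpolant.

Conversely, suppose $s\models\varphi_n$, $t\models\rho$ and $s\sim_Pt$. There is a path $s=s_0\xrightarrow{2}\cdots\xrightarrow{2}s_n$. We claim that every valuation of $q_1,\dots,q_i$ occurs at some $t'\sim_Ps_i$ reachable from $t$ in $i$ steps. Indeed, for such a $t'$ with $i<n$, the transitions into the $P$-class of $s_{i+1}$ have bounds enclosing 2. Each transition of $t'$ either has weight at most 1 and leads to $q_{i+1}$, or has weight at least 3 and leads to $\neg q_{i+1}$. So both kinds enter that class, and the claim follows by induction.

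For each cell $x$, we thus have a state $t_x\sim_Ps_n$, reachable in $n$ steps, with $\vec q=x$. Choose a tile $d(x)$ with $t_x\models\Box\,\mathrm{ok}_{d(x)}$. Then each $t_y$ has a successor with $\vec p=y$ and tile $d(y)$. Since $t_x\sim_Pt_y$, every $t_x$ has such a successor too. That successor has $\vec q=x$ and satisfies $\mathrm{ok}_{d(x)}$. Hence $x\mapsto d(x)$ is a tiling. ∎

## 6. Concluding Remarks

Comparing bounds ignores the weights that lie between them, but whether a weight lies between two others depends on which successors are bisimilar. We have shown that hiding exposes this dependence. With three weights and arbitrary systems, it raises a decidable logic to the level of first-order set theory. Satisfiability under positive hiding and the existence of interpolants remain decidable.

Two questions are left open. Our procedure for the existential fragment is non-elementary, and we have not determined the exact complexity of that fragment. We also do not know whether entailment between existential formulae is decidable. This is the problem of checking that one specification with hidden propositions refines another.

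## References

[AJM+23] A. Artale, J. C. Jung, A. Mazzullo, A. Ozaki, and F. Wolter. Living without Beth and Craig: Definitions and interpolants in description and modal logics with nominals and role inclusions. *ACM Trans. Comput. Log.*, 24(4), 2023.

[DH00] G. D'Agostino and M. Hollenberg. Logical questions concerning the μ-calculus: Interpolation, Lyndon and Łoś–Tarski. *J. Symb. Log.*, 65:310–332, 2000.

[Fin70] K. Fine. Propositional quantifiers in modal logic. *Theoria*, 36:336–346, 1970.

[Fre05] T. French. Bisimulation quantified logics: Undecidability. In *FSTTCS*, 2005.

[Fre06] T. French. *Bisimulation Quantifiers for Modal Logics*. PhD thesis, University of Western Australia, 2006.

[Ghi95] S. Ghilardi. An algebraic theory of normal forms. *Ann. Pure Appl. Logic*, 71:189–245, 1995.

[GZ95] S. Ghilardi and M. Zawadowski. Undefinability of propositional quantifiers in the modal system S4. *Studia Logica*, 55:259–271, 1995.

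[HLMP18] M. Hansen, K. G. Larsen, R. Mardare, and M. R. Pedersen. Reasoning about bounds in weighted transition systems. *Log. Methods Comput. Sci.*, 14(4:19), 2018.

[HW24] J. D. Hamkins and W. A. Wołoszyn. Modal model theory. *Notre Dame J. Formal Logic*, 65(1), 2024. arXiv:2009.09394.

[JK25] J. C. Jung and J. Kołodziejski. The complexity of defining and separating fixpoint formulae in modal logic. arXiv:2509.24583, 2025.

[KT96] M. Kaminski and M. Tiomkin. The expressive power of second-order propositional modal logic. *Notre Dame J. Formal Logic*, 37(1):35–43, 1996.

[SSP17] F. Seifan, L. Schröder, and D. Pattinson. Uniform interpolation in coalgebraic modal logic. In *CALCO*, 2017.

[Vää14] J. Väänänen. Sort logic and foundations of mathematics. In *Infinity and Truth*, pages 171–186. World Scientific, 2014.

[vEB97] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.

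[Vis96] A. Visser. Uniform interpolation and layered bisimulation. In *Gödel '96*, Lecture Notes in Logic 6, pages 139–164. Springer, 1996.
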